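# On the price of stability in ranking median regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized ranking rules are aggregated in order to make their predictions more stable without spoiling their accuracy. For preferences over $n$ items that are strictly stochastically transitive with margin $h$, Clémençon and Korba showed that Kemeny aggregation multiplies the excess risk by at most $2/h$. We determine, up to absolute constants, the best factor compatible with a prescribed gain in stability. Suppose that, for large ensembles, aggregation must reduce the expected Kendall $\tau$ distance between two independently randomized runs of any base rule to a fraction $\rho$ of its initial value. Set $\ell=\log_2\min\{n,1/h\}$. For $\ell^{-1/2}\le\rho\le1/2$, the optimal factor among all methods that combine the individual predictions, randomized methods included, is of order $\sqrt\ell/\rho$. In particular, no such method halves the instability at a bounded cost, in contrast with majority voting in classification. The lower bound comes from a directed isoperimetric inequality modulo $2^d-1$. The matching rule, for which no computational efficiency is claimed, rests on the Arora–Rao–Vazirani separation theorem.

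## 1 Introduction

A recommender system has to order a set of items $[\![n]\!]=\{1,\dots,n\}$ for a user described by features $X$. In *ranking median regression* (RMR), the user's preferences form a random permutation $\Sigma\in\mathfrak S_n$, and a rule $s:\mathcal X\to\mathfrak S_n$ is judged by the risk
$$\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)],$$
where $d_\tau$ counts discordant pairs. The minimum risk is denoted by $\mathcal R^*$. The tree and nearest neighbor rules of [2] are unstable, and it is proposed in [1] to replace such a rule by a Kemeny median of $B$ randomized copies. Under strict stochastic transitivity with margin $h$, the proof of Theorem 1 in [1] (see also Theorem 21 in [2]) shows that this multiplies the excess risk $\mathcal R-\mathcal R^*$ by at most $2/h$. The gain in stability is documented there by experiments.

How far can the factor $2/h$ be lowered? Returning a random member of the ensemble achieves the factor $1$ and stabilizes nothing, so the question must be asked for a given gain in stability. We measure instability by the disagreement between two independent runs, as is done in [3] for strongly convex losses and in [4] for feature selection. This notion differs from stability under deletion of one observation, studied for bagging in [5].

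In classification, stability is cheap. A majority vote at most doubles the excess risk and, ties apart, becomes deterministic as $B$ grows (see [6] for the consistency of voting). The same holds for any number of binary labels under the Hamming loss. The $\binom n2$ comparisons that make up a ranking cannot be voted on separately, however, since the outcome must be transitive. A related cost of transitivity was found in [7]: in reductions of bipartite ranking to classification, deterministic methods lose a factor $2$ that randomized ones avoid.

The purpose of this article is to show that, in RMR, the cost of stabilization is unbounded even for randomized methods, and to find its order. Reducing the instability to a fraction $\rho$, in the limit of large ensembles, costs a factor
$$C^*(n,h,\rho)\asymp\frac{\sqrt\ell}{\rho},\qquad \ell=\log_2\min\{n,1/h\},\qquad \ell^{-1/2}\le\rho\le\frac12. \tag{1}$$
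Thus, if any fixed fraction of the instability may remain, a different aggregation rule improves the factor $2/h$ to $O(\sqrt{\log(1/h)})$, and no rule does better uniformly in $n$. These are results on orders of magnitude, and the constants are not optimized.

Section 2 sets up the problem and states the two external results that we use. Section 3 proves the lower bound. Section 4 describes a rule that attains it, and section 5 contains the construction behind that rule.

## 2 Background and Preliminaries

Throughout, $n\ge2$, $0\le h\le1/2$, $m=\min\{n,1/h\}$ and $\ell=\log_2m\ge1$. We write $I(t)=t(1-t)$. The letter $K$ denotes absolute constants, whose value may change from line to line.

**Excess risk and instability.** For a distribution $Q$ on $\mathfrak S_n$, set $L_Q(\sigma)=\mathbb E_{\pi\sim Q}[d_\tau(\sigma,\pi)]$ and $q_{i,j}=Q\{\pi(i)<\pi(j)\}$, so that $q_{i,i}=0$. The pairwise probabilities of distributions $P$ and $R$ are written $p_{i,j}$ and $r_{i,j}$. They always satisfy the triangle inequality $q_{i,k}\le q_{i,j}+q_{j,k}$.

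Let $\mathcal T_h$ be the set of distributions $P$ for which some $\sigma^*\in\mathfrak S_n$ satisfies $p_{j,i}\ge1/2+h$ whenever $\sigma^*(j)<\sigma^*(i)$. For $h>0$, this is strict stochastic transitivity together with the condition $\mathbf{NA}(h)$ of [1]. For $P\in\mathcal T_h$, a prediction drawn from $Q$ has excess risk
$$\mathcal E_P(Q):=\mathbb E_{\pi\sim Q}[L_P(\pi)]-\min_\sigma L_P(\sigma)=\sum_{\sigma^*(j)<\sigma^*(i)}(2p_{j,i}-1)\,q_{i,j}. \tag{2}$$
The *instability* of $Q$ is
$$V(Q)=\mathbb E[d_\tau(\pi,\pi')]=\sum_{i,j}I(q_{i,j}),$$
where $\pi,\pi'$ are independent draws from $Q$. This is twice the dispersion measure of [2]. Averaging over $\pi'$, the triangle inequality for $d_\tau$, and (2) give
$$\min_\sigma L_Q(\sigma)\le V(Q)\le2\min_\sigma L_Q(\sigma),\qquad hV(Q)\le\mathcal E_P(Q)\quad(P\in\mathcal T_h). \tag{3}$$

**Aggregators.** Let $S(x,Z,\mathcal D_N)$ be a randomized RMR rule, with training set $\mathcal D_N$ and randomization $Z$ (a bootstrap draw, for instance). Let $Q_x$ be the law of its prediction at $x$ given $\mathcal D_N$, and let $P_x$ be the law of $\Sigma$ given $X=x$. The excess risk of $S$, averaged over $Z$ as in [1], is $\mathbb E_X[\mathcal E_{P_X}(Q_X)]$. Two independently randomized runs are at expected distance $\mathbb E_X[V(Q_X)]$. If each copy is trained on its own independent sample, that sample can be included in $Z$, and this distance then also accounts for the randomness of the data.

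An *aggregator* is a Markov kernel $F$ from $\mathfrak S_n^B$ to $\mathfrak S_n$, applied at each $x$ to the predictions of $B$ independent copies of $S$. We write $FQ$ for the law of its output when its inputs are i.i.d. with law $Q$. It has *risk factor* $C\ge1$ if
$$\mathcal E_P(FQ)\le C\,\mathcal E_P(Q)\qquad\text{for all }Q\text{ and all }P\in\mathcal T_h.$$
Equivalently, the aggregated rule $\bar s_B$ satisfies $\mathcal R(\bar s_B)-\mathcal R^*\le C(\mathcal R(S)-\mathcal R^*)$ for every $S$, whenever $P_X\in\mathcal T_h$ almost surely.

A sequence $(F_B)_{B\ge1}$ of aggregators is *$\rho$-stabilizing* if
$$\limsup_{B\to\infty}V(F_BQ)\le\rho V(Q)\qquad\text{for every }Q.$$
Since $V$ is bounded, this inequality can be integrated over $X$. We define $C^*(n,h,\rho)$ as the infimum of the $C$ for which some $\rho$-stabilizing sequence has risk factor $C$ for all $B$.

The limit has to be taken for each $Q$ separately. Indeed, for $n=2$ and fixed $B$, a finite risk factor forces the output probability $r_{1,2}$ to go continuously from $0$ to $1$ with $q_{1,2}$, so it equals $1/2$ for some $Q$.

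**Two known results.** The Diaconis–Graham inequalities [8] state that
$$d_\tau(\sigma,\sigma')\le\sum_v|\sigma(v)-\sigma'(v)|\le2d_\tau(\sigma,\sigma'). \tag{4}$$
We also use the structure theorem of Arora, Rao and Vazirani [9], whose form with the separation below is due to Lee [10].

**ARV theorem.** *There is an absolute constant $c_0>0$ with the following property. Let $z_1,\dots,z_k$ be unit vectors in a Hilbert space, not necessarily distinct. Suppose that $D(i,j)=\|z_i-z_j\|^2/4$ satisfies the triangle inequality and that $k^{-2}\sum_{i,j}D(i,j)\ge1/16$. Then there are two sets of at least $c_0k$ indices each, at $D$-distance at least $c_0/\sqrt{\log_2k}$ from one another.*

## 3 A Lower Bound for All Aggregation Rules

We look for a base rule whose nearly unanimous comparisons form a directed graph in which every large set has a large boundary. An accurate aggregator must reverse each arc only rarely, and this will force its output to remain random. The usual hypercube is not directly available, since $q_{i,j}+q_{j,i}=1$ forbids arcs in both directions. We use instead the arcs $x\to x+2^k$ modulo $2^d-1$. Adding $2^k$ flips the $k$-th binary digit whatever its value, at the expense of a carry.

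Let $d\ge2$ and $M=2^d-1$, and equip $\mathbb Z_M$ with the uniform measure. For $f:\mathbb Z_M\to[0,1]$, set
$$\nabla f(x)=\max_{0\le k<d}\big(f(x)-f(x+2^k)\big)_+.$$
The proof of the next lemma adapts Bobkov's induction on the discrete cube [11].

**Lemma 1.** *For every $f:\mathbb Z_M\to[0,1]$, we have $\operatorname{Var}f\le2\sqrt d\;\mathbb E[\nabla f]$.*

*Proof.* Let $U$ be uniform on $\mathbb Z_M$ and let $\xi_0,\dots,\xi_{d-1}$ be fair bits, all independent. Each $Y_k=U+\sum_{j<k}\xi_j2^j$ is uniform on $\mathbb Z_M$. Let $\mathcal F_k$ be generated by $U,\xi_0,\dots,\xi_{k-1}$, and consider the martingales
$$f_k=\mathbb E[f(Y_d)\mid\mathcal F_k],\qquad g_k=\mathbb E[\nabla f(Y_d)\mid\mathcal F_k].$$

Fix $k<d$, and set $J=2^{d-k}$ and $x_j=Y_k+j2^k$. Given $\mathcal F_k$, we have $Y_d=x_j$ for a uniform index $0\le j<J$, whose parity is $\xi_k$. Hence $f_{k+1}=f_k\pm\delta_k$ with equal probabilities, where
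$$\delta_k=\frac1J\Big|\sum_{j<J}(-1)^jf(x_j)\Big|\le\frac12.$$
Pairing each even index with its successor bounds the alternating sum by $\sum_{j<J}\nabla f(x_j)=Jg_k$. Pairing each odd index with its successor bounds its opposite by $Jg_k+f(x_J)-f(x_0)$. As $x_J=Y_k+1$ in $\mathbb Z_M$, we get
$$\delta_k\le g_k+e_k,\qquad e_k=2^{k-d}\big(f(Y_k+1)-f(Y_k)\big)_+.$$
The variable $f(Y_k+1)-f(Y_k)$ is centered, so its positive and negative parts have the same mean, which is at most $\mathbb E[\nabla f]$. Therefore $\sum_k\mathbb E[e_k]\le\mathbb E[\nabla f]$.

Let $\delta'_k=\min\{\delta_k,g_k\}$, so that $0\le\delta_k^2-\delta_k'^2\le e_k$. Define $\Phi_k=(I(f_k)^2+kg_k^2/2)^{1/2}$. We have $\mathbb E[I(f_{k+1})\mid\mathcal F_k]=I(f_k)-\delta_k^2$. Since the Euclidean norm is convex and $1$-Lipschitz,
$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\ge\Big((I(f_k)-\delta_k'^2)^2+(k+1)g_k^2/2\Big)^{1/2}-e_k\ge\Phi_k-e_k.$$
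The last step uses $2I(f_k)\delta_k'^2\le g_k^2/2$. Summing over $k$ gives
$$\mathbb E[I(f_0)]\le\mathbb E[I(f)]+\big(\sqrt{d/2}+1\big)\,\mathbb E[\nabla f].$$
Finally, $f_0=(M\,\mathbb E[f]+f(U))/2^d$, so that
$$\mathbb E[I(f_0)]-\mathbb E[I(f)]=\operatorname{Var}f-\operatorname{Var}f_0=(1-4^{-d})\operatorname{Var}f.$$
The lemma follows because $d\ge2$. □

**Theorem 1.** *For all $n$ and $h$, there is a distribution $Q_0$ on $\mathfrak S_n$, with $V(Q_0)>0$, that has the following property. Let $\rho\in(0,1]$ and $C\ge1$. If a distribution $R$ satisfies $V(R)\le\rho V(Q_0)$ and $\mathcal E_P(R)\le C\,\mathcal E_P(Q_0)$ for all $P\in\mathcal T_{1/m}$, then*
$$C\ge\min\Big\{\frac{\ell}{32},\ \frac{\sqrt\ell}{1300}\Big(\frac1\rho-1\Big)\Big\}.$$
*Since $\mathcal T_{1/m}\subset\mathcal T_h$, this bounds from below the risk factor of any aggregator $F$ with $V(FQ_0)\le\rho V(Q_0)$, whatever the ensemble size.*

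*Proof.* There is nothing to prove unless $1\le C<\ell/32$. Set $d=\lfloor\ell/3\rfloor$ and $M=2^d-1$. Then $d\ge\ell/4$, $8^d\le m$, and $\lambda:=2C/d\le1/4$.

*The base rule.* Identify $M$ of the items with $\mathbb Z_M$. Draw $t\in\{0,\dots,d-1\}$ and $y\in\mathbb Z_M$ uniformly and independently, and give item $x$ the rank
$$1+\big((2^tx+y)\bmod M\big).$$
These ranks are distinct because $M$ is odd. The remaining items come last, in a fixed order. Let $Q_0$ be the law of this ranking.

Given $t$, item $x+2^k$ precedes $x$ exactly when adding $2^{(t+k)\bmod d}$ to a uniform residue wraps around. Hence, for all $x$ and $0\le k<d$,
$$q_{x+2^k,\,x}=\frac1d\sum_{s=0}^{d-1}\frac{2^s}{M}=\frac1d.$$

*Accuracy constrains every arc.* Fix $j=x$ and $i=x+2^k$. Let $\sigma^*$ list $j$, then $i$, then the rest of $\mathbb Z_M$, then the remaining items in their fixed order. Let $\sigma'$ be the reverse of $\sigma^*$, except that $j$ still precedes $i$. The distribution
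$$P=\Big(\frac12+\frac1m\Big)\delta_{\sigma^*}+\Big(\frac12-\frac1m\Big)\delta_{\sigma'}$$
belongs to $\mathcal T_{1/m}$. In (2), it gives weight $1$ to the pair $\{i,j\}$ and weight $2/m$ to every other pair. Thus $\mathcal E_P(R)\ge r_{i,j}$ and $\mathcal E_P(Q_0)\le1/d+M^2/m\le2/d$. It follows that
$$r_{x+2^k,\,x}\le\lambda\qquad\text{for all }x\text{ and }k. \tag{5}$$

*Two variance bounds.* Put $\beta=\lambda\sqrt d$. Every $f:\mathbb Z_M\to[0,1]$ with $\nabla f\le\lambda$ satisfies
$$\operatorname{Var}f\le2\beta\qquad\text{and}\qquad\operatorname{Var}f\le(2+86\beta)\,\mathbb E[I(f)]. \tag{6}$$
The first bound is Lemma 1. For the second, let $g=\min\{1,(4f-1)_+\}$. Then $\nabla g\le4\lambda$. Moreover, $\nabla g(x)>0$ requires $1/4<f(x)<1/2+\lambda\le3/4$, in which case $I(f(x))\ge3/16$. So $\nabla g\le(64/3)\lambda I(f)$, and Lemma 1 gives $\operatorname{Var}g\le43\beta\,\mathbb E[I(f)]$. On each of the three linear pieces of $g$, one has $(f-g)^2\le I(f)$. The bound now follows from $\operatorname{Var}f\le2\operatorname{Var}g+2\,\mathbb E[(f-g)^2]$.

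*The output remains unstable.* For $u,x\in\mathbb Z_M$, set $f_u(x)=r_{u,x}$ and $\bar f(u)=\mathbb E_x[r_{u,x}]$. The triangle inequality and (5) give $\nabla f_u\le\lambda$ and $\nabla(1-\bar f)\le\lambda$.

In a fixed ranking, the fraction of $\mathbb Z_M$ that follows a uniform item is uniform on $\{0,1/M,\dots,(M-1)/M\}$. Its mean is $\mu=(M-1)/(2M)$ and its variance is $I(\mu)/3$. By Jensen's inequality, $\bar f$ has mean $\mu$ and variance at most $I(\mu)/3$. With $w=\mathbb E_{u,x}[I(r_{u,x})]$, the decomposition of variance reads
$$I(\mu)=w+\mathbb E_u[\operatorname{Var}f_u]+\operatorname{Var}\bar f.$$
Together with (6), this yields
$$I(\mu)\le w+4\beta\qquad\text{and}\qquad\tfrac23I(\mu)\le(3+86\beta)\,w.$$

Suppose that $\beta\le1/40$. As $I(\mu)\ge1/5$, the first inequality gives $w\ge1/10$, and then $I(\mu)\le(1+40\beta)w$. If $\beta>1/40$, the second gives $I(\mu)\le309\beta w$. In both cases,
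$$V(Q_0)\le\frac{M(M-1)}4\le M^2I(\mu)\le(1+309\beta)M^2w\le(1+309\beta)V(R).$$
Since $\beta=2C/\sqrt d\le4C/\sqrt\ell$, we conclude that $1/\rho\le1+1300\,C/\sqrt\ell$. □

The same loss occurs for consistent base rules, hence under all the hypotheses of Theorem 1 in [1]. Take $X$ uniform on $[0,1]$ and $P_x$ equal to one of the distributions $P$ above. Let the base rule draw from $Q_0$ when $x\le\alpha_N$ and predict $\sigma^*$ otherwise, where $\alpha_N\in(0,1]$ tends to $0$. Its excess risk is $\alpha_N\mathcal E_P(Q_0)$, while that of the aggregated rule is at least $\alpha_N\mathcal E_P(FQ_0)$.

## 4 Aggregation with an Optimal Risk Factor

The lower bound is attained by a relaxation of Kemeny aggregation, in which the ensemble may be replaced by any distribution whose excess risk is guaranteed to be at most $C$ times larger. For $C\ge1$, define
$$\Psi_\sigma(Q)=\min\big\{L_R(\sigma):\ \mathcal E_P(R)\le C\,\mathcal E_P(Q)\text{ for all }P\in\mathcal T_h\big\}. \tag{7}$$
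The minimum is over distributions $R$ on $\mathfrak S_n$, and $R=Q$ is always feasible.

> **RELAXED KEMENY AGGREGATED RULE**
>
> **Inputs.** Predictions $\pi_1,\dots,\pi_B$ at the query point, margin $h$, factor $C$.
>
> 1. (CENTER.) Form $\widehat Q=\frac1B\sum_b\delta_{\pi_b}$. In a fixed enumeration of $\mathfrak S_n$, find the first $\widehat\sigma$ such that
> $$\Psi_{\widehat\sigma}(\widehat Q)\le\min_\sigma\Psi_\sigma(\widehat Q)+B^{-1/4}.$$
> 2. (DRAW.) Output a ranking drawn from a distribution that attains $\Psi_{\widehat\sigma}(\widehat Q)$.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $n\ge2$, $h\in[0,1/2]$ and $\rho\in(0,1)$, the rule above with*
$$C=K\Big(\frac{\sqrt\ell}\rho+\frac1{\rho^2}\Big)$$
*has risk factor $C$ for every $B$ and is $\rho$-stabilizing. Moreover, there are absolute constants $K_1,K_2>0$ such that, whenever $\ell^{-1/2}\le\rho\le1/2$,*
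$$K_1\frac{\sqrt\ell}\rho\le C^*(n,h,\rho)\le K_2\frac{\sqrt\ell}\rho.$$

The main ingredient is the following statement, proved in section 5.

**Proposition 1.** *For every $Q$ and every $\varepsilon\in(0,1/2]$, there is a distribution $R$ such that $V(R)\le K\varepsilon V(Q)$ and*
$$\mathcal E_P(R)\le K\big(\sqrt\ell/\varepsilon+1/\varepsilon^2\big)\,\mathcal E_P(Q)\qquad\text{for all }P\in\mathcal T_h.$$

*Proof of Theorem 2.* Given the ensemble, the output has excess risk at most $C\mathcal E_P(\widehat Q)$. The expectation of this bound is $C\mathcal E_P(Q)$, so the risk factor is $C$.

Apply Proposition 1 with $\varepsilon$ a small enough constant multiple of $\rho$. By (3), if the constant in $C$ is large enough, then
$$\min_\sigma\Psi_\sigma(Q)\le\rho V(Q)/2\qquad\text{for every }Q.$$

The set $\mathcal T_h$ is a finite union of polytopes, one for each $\sigma^*$, and (2) is affine in $P$ on each of them. It therefore suffices to impose the constraints of (7) at their vertices. So (7) is a finite linear program in which only the right-hand side depends on $Q$, and does so linearly. By duality, $\Psi_\sigma$ is a maximum of finitely many affine functions of $Q$, and is thus Lipschitz.

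Fix $Q$, and let $\sigma_Q$ be the first minimizer of $\sigma\mapsto\Psi_\sigma(Q)$. We have $\Psi_\sigma(\widehat Q)-\Psi_\sigma(Q)=O_{\mathbb P}(B^{-1/2})$ for every $\sigma$. With probability tending to one, the rankings that pass the test of step 1 are therefore exactly the minimizers of $\Psi_\sigma(Q)$, and $\widehat\sigma=\sigma_Q$. Hence $L_{F_BQ}(\sigma_Q)\to\Psi_{\sigma_Q}(Q)$, and (3) gives $\limsup_BV(F_BQ)\le\rho V(Q)$.

Now let $\ell^{-1/2}\le\rho\le1/2$, so that $\rho^{-2}\le\sqrt\ell/\rho\le\ell$. The upper bound on $C^*$ follows at once. Conversely, any $\rho$-stabilizing sequence has $V(F_BQ_0)\le(3\rho/2)V(Q_0)$ for large $B$. Theorem 1 then gives the lower bound, since $2/(3\rho)-1\ge1/(6\rho)$. □

## 5 Construction of a Stable Distribution

Fix $Q$. We first split a set of items into two well separated parts. We then iterate the splitting, so as to fix the order of most pairs within the set. Finally, we apply this to blocks whose sizes are adapted to $Q$, because $V(Q)$ may be much smaller than $n^2$.

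The margin allows us to disregard a few pairs, which is how $\log n$ gets replaced by $\ell$. A *weight for* $A\subset[\![n]\!]$ is a vector $\nu\in[0,1]^n$ equal to $1$ on $A$. We write $|\nu|=\sum_v\nu_v$. For a set $\Gamma$ of ordered pairs, we write $\nu[\Gamma]=\sum_{(i,j)\in\Gamma}\min\{\nu_i,\nu_j\}$.

**Separating two sets of items.** The last step of the following proof, which turns a symmetric separation into a directed one, follows an idea of [12].

**Lemma 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $A\subset[\![n]\!]$ have size $a\ge2$, and let $\nu$ be a weight for $A$. There exist sets $A^-,A^+\subset A$ of size at least $ca$, a function $f:[\![n]\!]\to\mathbb R$ and a set $\Gamma$ of pairs with $\nu[\Gamma]\le2ha|\nu|$, such that*
$$\min_{A^+}f-\max_{A^-}f\ge c/\sqrt\ell\qquad\text{and}\qquad f(j)-f(i)\le q_{i,j}\ \text{ for all }(i,j)\notin\Gamma.$$

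*Proof.* For $\pi\sim Q$ and $v\in[\![n]\!]$, let $x_v=\#\{u\in A:\pi(u)\le\pi(v)\}/a$. Set $D(u,v)=\mathbb E|x_u-x_v|\le1$. This pseudometric has the form required by the ARV theorem: take $z_v(\pi,t)=2\,\mathbb I\{t\le x_v\}-1$ in $L^2(Q\otimes dt)$, with $t\in[0,1]$.

Let $\Delta=c_1/\sqrt\ell$, where $c_1=\min\{1/128,\,c_0/(5\sqrt7)\}$. Call $u\in A$ *light* if the ball $\{v:D(u,v)<\Delta\}$ has $\nu$-mass less than $h|\nu|$. Let $\Gamma$ consist of the pairs of distinct items at distance less than $\Delta$ of which at least one is light. Then $\nu[\Gamma]\le2ha|\nu|$. The function
$$D'(u,v)=\max\big\{D(u,v),\ \Delta\,\mathbb I\{u\ne v,\text{ and }u\text{ or }v\text{ is light}\}\big\}$$
is a maximum of two pseudometrics, hence a pseudometric. It equals $D$ outside $\Gamma$.

We claim that $A$ contains two sets $A_0^-,A_0^+$ at $D'$-distance at least $\Delta$, each of size at least an absolute constant times $a$. If at least half of $A$ is light, take $\lfloor a/2\rfloor$ light items and their complement in $A$.

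Otherwise, the set $H$ of non-light items of $A$ has $|H|>a/2$, and in particular $|H|\ge2$. The values $x_u$, $u\in H$, are always distinct multiples of $1/a$. The average of $D$ over $H\times H$ is therefore at least $(|H|^2-1)/(3a|H|)\ge1/8$.

Choose a maximal set $Y\subset H$ with pairwise $D$-distances at least $2\Delta$. The open balls of radius $\Delta$ around its points are disjoint and have mass at least $h|\nu|$, so $|Y|\le m$. Partition $H$ into cells $H_y$, $y\in Y$, whose points lie within $2\Delta$ of $y$. Form a list in which each $y$ appears
$$n_y=\big\lfloor64\,|Y|\,|H_y|/|H|\big\rfloor$$
times. Its length lies between $63|Y|$ and $64|Y|$. The measure $n_y/(64|Y|)$ is dominated by the probability $|H_y|/|H|$ and has mass at least $63/64$. So the average of $D$ over pairs from the list is at least $1/8-4\Delta-1/32\ge1/16$.

The ARV theorem provides two sublists, each containing a fraction at least $c_0$ of the list, at distance at least
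$$c_0/\sqrt{\log_2(64m)}\ge c_0/\sqrt{7\ell}\ge5\Delta.$$
The two corresponding unions of cells have size at least $(63/64)c_0|H|$ and are at distance at least $\Delta$. This proves the claim.

Let $\mu_v=\mathbb E[x_v]$, and choose a median of $\mu$ on each of the two sets. After exchanging the sets if necessary, the median on $A_0^-$ is at most that on $A_0^+$. Let $A^-$ consist of the items of $A_0^-$ at or below its median, and $A^+$ of the items of $A_0^+$ at or above its median. Define
$$f(v)=\tfrac12\big(D'(A^-,v)+\mu_v\big).$$
Then $\min_{A^+}f-\max_{A^-}f\ge\Delta/2$. For $(i,j)\notin\Gamma$,
$$f(j)-f(i)\le\tfrac12\big(D(i,j)+\mu_j-\mu_i\big)=\mathbb E[(x_j-x_i)_+]\le q_{i,j},$$
because $x_j-x_i\le1$, and $x_j>x_i$ implies $\pi(i)<\pi(j)$. □

**Stabilizing one block.** The ranking constructed next orders all $n$ items, although stability is required only on $A$.

**Lemma 3.** *Let $A\subset[\![n]\!]$ have size $a$, let $\nu$ be a weight for $A$, and let $\varepsilon\in(0,1/2]$. There exist a random $\omega\in\mathfrak S_n$ and a deterministic set $\Gamma$ of pairs such that:*

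1. *$\mathbb P\{\omega(i)<\omega(j)\}\le K\sqrt\ell\,q_{i,j}/\varepsilon$ for all $(i,j)\notin\Gamma$;*
2. *$\nu[\Gamma]\le Kh(a-1)_+|\nu|/\varepsilon$;*
3. *all but at most $K\varepsilon a(a-1)$ pairs of items of $A$ have a deterministic relative order under $\omega$.*

*Proof.* If $a\le1$, take $\omega\sim Q$ and $\Gamma=\emptyset$. Otherwise, build a deterministic binary tree of subsets of $A$, with root $A$. A node $A'$ is a leaf if $|A'|\le\max\{1,\varepsilon a\}$.

At any other node, apply Lemma 2 to $A'$ and $\nu$. Divide the gap between $\max_{A^-}f$ and $\min_{A^+}f$ into
$$L=\big\lceil\varepsilon^{-1}\sqrt{|A'|/a}\,\big\rceil$$
disjoint open intervals of equal length. One of them, $W$, contains the $f$-values of at most $|A'|/L$ items of $A'$. The left child consists of the items of $A'$ with $f\le\inf W$, and the right child of those with $f\ge\sup W$.

Each child has size at most $(1-c)|A'|$. The nodes at depth $t$ are thus disjoint and have size at most $(1-c)^ta$, and the internal ones have $L\le2(1-c)^{t/2}/\varepsilon$. There are at most $1+c^{-1}\ln(1/\varepsilon)\le K/\varepsilon$ levels of internal nodes. Taking for $\Gamma$ the union of the exceptional sets of all internal nodes gives property 2.

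At each internal node, draw an independent threshold uniformly in $W$. Send every item of $[\![n]\!]$ down the tree, to the left when its $f$-value is below the threshold and to the right otherwise. Let $\omega$ list the leaves from left to right, and order the items that reach the same leaf according to an independent draw from $Q$.

Let $(i,j)\notin\Gamma$. Given that both items reach a certain internal node, $i$ goes left and $j$ goes right with probability at most $L\sqrt\ell\,q_{i,j}/c$. The values of $L$ along any branch sum to at most $K/\varepsilon$, and the final draw contributes at most $q_{i,j}$. This gives property 1.

Every item of a node $A'$ reaches that node surely. Consider two items of $A$ and the deepest node $A'$ that contains both. Their order is deterministic unless $A'$ is a leaf or one of them has its $f$-value in $W$. Leaves account for at most $\varepsilon a^2$ pairs. An internal node at depth $t$ accounts for at most
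$$|A'|^2/L\le\varepsilon a(1-c)^{t/2}|A'|$$
pairs. Summing over nodes gives $K\varepsilon a^2$, and property 3 follows. □

**Choosing the blocks.** We now sort the items coarsely by a quantile of their rank, and use Lemma 3 within each block.

*Proof of Proposition 1.* For $0\le t\le n$, let $G_v(t)=Q\{\pi(v)\le t\}$ and $\varphi(t)=\sum_vI(G_v(t))$. Each $G_v$ is nondecreasing and $\sum_vG_v(t)=t$, so $|\varphi(t+1)-\varphi(t)|\le1$. Also $\varphi(0)=\varphi(n)=0$. By (4),
$$\sum_t\varphi(t)=\frac12\,\mathbb E\sum_v|\pi(v)-\pi'(v)|\le V(Q).$$

*Step 1: cut points.* Set $t_0=0$ and $t_{s+1}=t_s+\max\{1,\lfloor\varphi_s\rfloor\}$, where $\varphi_s=\varphi(t_s)$. Since $\varphi(t)\le n-t$, this sequence reaches $n$ exactly, say at $s=T$, where we stop.

The integer interval $[t_s,t_{s+1})$ has at least $(1+\varphi_s)/3$ points. By the Lipschitz property, the average of $\varphi$ over it is at least $\varphi_s/2$. Hence $\sum_s\varphi_s(1+\varphi_s)\le6V(Q)$. With $\psi_s=\varphi_{s-1}+\varphi_s$, we obtain
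$$\sum_{s=1}^T\psi_s(1+\psi_s)\le24V(Q). \tag{8}$$

*Step 2: blocks.* For $\theta\in[1/3,2/3]$, let $U_s=\{v:G_v(t_s)\ge\theta\}$. These sets increase from $U_0=\emptyset$ to $U_T=[\![n]\!]$. Let $A_s=U_s\setminus U_{s-1}$ and $a_s=|A_s|$, and let $b(v)$ be the index of the block containing $v$.

For all $G\in[0,1]$, we have $|\mathbb I\{G\ge\theta\}-G|\le3I(G)$. Hence $\big||U_s|-t_s\big|\le3\varphi_s$, and
$$a_s\le1+4\psi_s. \tag{9}$$

Draw $k=\lceil\varepsilon^{-2}\rceil$ independent rankings from $Q$, and define $\widehat U_s$ and $\widehat b$ in the same way from their empirical distribution functions $\widehat G_v$. Let $e_s=\mathbb E|U_s\triangle\widehat U_s|$. We claim that
$$e_s\le9\varphi_s\ \text{ for every }\theta,\qquad 3\int_{1/3}^{2/3}e_s\,d\theta\le36\,\varepsilon\varphi_s. \tag{10}$$

Indeed, fix $v$ and write $G=G_v(t_s)$ and $\widehat G=\widehat G_v(t_s)$. By Markov's inequality, the probability that $v\in U_s\triangle\widehat U_s$ is at most $3G$ if $G<\theta$, and at most $3(1-G)$ otherwise. In both cases it is at most $9I(G)$.

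Now let $\theta$ be uniform. If $G\in[1/6,5/6]$, this probability is at most $3\,\mathbb E|\widehat G-G|\le3\varepsilon\sqrt{I(G)}\le9\varepsilon I(G)$. Otherwise the event requires $|\widehat G-G|\ge1/6$, which has probability at most $36I(G)/k$ by Chebyshev's inequality. Summing over $v$ proves (10).

By (8) and (10), we can fix a deterministic $\theta$ for which
$$\sum_{s=1}^T(e_{s-1}+e_s)(1+4\psi_s)\le K\varepsilon V(Q). \tag{11}$$

Say that $v$ *crosses* block $s$ if $b(v)\ne\widehat b(v)$ and $s$ lies between these two indices, endpoints included. Such an item belongs to $U_{s-1}\triangle\widehat U_{s-1}$ or to $U_s\triangle\widehat U_s$. The expected number of items that cross block $s$ is thus at most $e_{s-1}+e_s$.

Define a weight for $A_s$ by $\nu^s_v=1$ on $A_s$ and $\nu^s_v=\mathbb P\{\widehat b(v)=s\}$ elsewhere. By (9) and (10),
$$|\nu^s|\le a_s+e_{s-1}+e_s\le1+13\psi_s.$$
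Let $\omega_s$ and $\Gamma_s$ be given by Lemma 3 for $A_s$ and $\nu^s$, with the $\omega_s$ independent of the $k$ draws. We define $R$ as the law of the ranking $\sigma$ that sorts the items lexicographically by the key
$$\widehat\kappa(v)=\big(\widehat b(v),\ \omega_{\widehat b(v)}(v)\big).$$

*Step 3: excess risk.* If $\widehat b(i)<\widehat b(j)$, then at least one of the $k$ draws places $i$ before $j$, which has probability at most $kq_{i,j}$. If $\widehat b(i)=\widehat b(j)=s$, the pair is ordered by $\omega_s$. The latter event is independent of $\omega_s$ and has probability at most $\min\{\nu_i^s,\nu_j^s\}$. Therefore
$$r_{i,j}\le\big(k+K\sqrt\ell/\varepsilon\big)q_{i,j}+\sum_{s:\,(i,j)\in\Gamma_s}\min\{\nu_i^s,\nu_j^s\}.$$
By Lemma 3, (9) and (8), the last term sums over all pairs to at most
$$\frac{Kh}\varepsilon\sum_s\psi_s(1+13\psi_s)\le\frac{Kh}\varepsilon V(Q).$$
The weights in (2) lie in $[0,1]$, and $hV(Q)\le\mathcal E_P(Q)$ by (3). The stated bound on $\mathcal E_P(R)$ follows for every $P\in\mathcal T_h$.

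*Step 4: instability.* Let $\sigma^0$ sort the items by the key $\kappa(v)=(b(v),\omega_{b(v)}(v))$. The order of items in different blocks is then deterministic. By Lemma 3, (9) and (8), the law of $\sigma^0$ has instability at most
$$K\varepsilon\sum_sa_s(a_s-1)\le K\varepsilon V(Q).$$

It remains to compare $\sigma$ with $\sigma^0$. Let $y_v=\#\{u:\kappa(u)\le\widehat\kappa(v)\}$. The values $y_v$ are nondecreasing along the order $\sigma$. Since the monotone matching of two lists of reals minimizes the sum of absolute differences,
$$\sum_v|\sigma(v)-y_v|\le\sum_v|\sigma^0(v)-y_v|.$$
With (4), this gives $d_\tau(\sigma,\sigma^0)\le2\sum_v|\sigma^0(v)-y_v|$.

If $\widehat b(v)=b(v)$, then $y_v=\sigma^0(v)$. Otherwise, $|\sigma^0(v)-y_v|$ is at most the total size of the blocks that $v$ crosses. By (9) and (11),
$$\mathbb E[d_\tau(\sigma,\sigma^0)]\le2\sum_sa_s(e_{s-1}+e_s)\le K\varepsilon V(Q).$$
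Applying the triangle inequality to two independent copies of $(\sigma,\sigma^0)$ yields $V(R)\le K\varepsilon V(Q)$. □
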